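# A Short Proof of Near-Bayesian Optimality for POMDP-lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Frazzoli, Hsu, and Lee proposed an online algorithm that plans in a mean MDP and rewards each action for the expected $L_1$ change it causes in the belief. Their main theorem bounds the number of steps at which the algorithm is more than $4\epsilon$ from Bayes-optimal. We give a short proof of this theorem, based on the fact that the bonus covers the value of a single belief update. The proof needs no horizon truncation, no known-state MDP, and no monotonicity of the bonus. It also gives a smaller bound, with an explicit constant, and allows a bonus weight independent of the numbers of states and actions.

## I. Introduction

A robot that does not know its environment has to decide how much reward to give up for information. The Bayes-optimal policy makes this decision exactly, but it must plan over all future beliefs. Chen et al. [1] study a cheaper method for *POMDP-lite* models, which reduce to families of Markov decision processes (MDPs) indexed by a hidden parameter. Their algorithm plans as though the belief will stay fixed, and compensates with a bonus for actions that would move it. Their main result [1, Theorem 2] says that this is nearly Bayes-optimal at all but a bounded number of steps.

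The original proof follows the drift of every mean reward and transition probability along a truncated history. It uses a monotonicity assumption to charge the accumulated error to earlier bonuses. It then builds an auxiliary MDP on the known state-action pairs, compares values in that MDP, and counts escapes from it.

We work with values directly, one step at a time. In the Tiger problem, listening once moves the belief from $(0.5,0.5)$ to $(0.85,0.15)$ or its mirror image, an $L_1$ distance of $0.7$. The value of a policy is an average over the belief, so it moves by at most $0.35$ times the range of possible returns. A suitably weighted $L_1$ bonus therefore covers the effect of this update on the *entire future*.

We use this observation twice. Applied to the optimal value, it shows that the planner is optimistic. Applied to the algorithm's own value, it shows that a large overestimate grows in expectation at every known state-action pair. Since the overestimate is bounded and unknown pairs are tried only a limited number of times, it cannot often be large.

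## II. Related Work

The usual way to bound the number of suboptimal steps combines optimism, accuracy on a known set, and an escape argument [2], [3]. Kolter and Ng [4] adapted it to the Bayes-optimal benchmark, with Dirichlet priors and with belief updates stopped at well-sampled pairs. Araya-López et al. [5] treated discounted problems. Sorg et al. [6] gave a bonus for general priors, with a guarantee relative to the true MDP. The analysis in [1] belongs to this line. Its extension to guided exploration [7] reuses that analysis, and we know of no other proof of the theorem.

Our tools are standard. Linearity of policy values in the belief goes back to Smallwood and Sondik [8]. Lipschitz continuity of the optimal value is used for covering arguments in [9], [10]. The closest precedent for our Lemma 1 is due to Wei [11, Proposition 5.2], who bounds the gain from one belief update by a multiple of the square root of the expected information gain. Lemma 2 uses the usual comparison of Bellman equations, as in [6]. Lemma 3 is an exponential drift argument in the style of Hajek [12]. Bounds with an additive $\ln(1/\delta)$ term appear in [10], [13].

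Our contribution is to reduce the theorem of [1] to these elementary facts. All three lemmas are proved here.

## III. POMDP-lite

### A. Definition

As in the analysis of [1], the model is a family of MDPs with finite state set $S$, finite action set $A$, and discount factor $\gamma<1$. A hidden parameter $\theta\in\Theta$ determines the transitions $T(\theta,s,a,s')$ and the rewards $R(\theta,s,a)\in[0,1]$. We write sums over $\Theta$; for a general prior, read integrals and the total variation norm. Put
$$H=\frac1{1-\gamma}.$$

A belief $b$ determines a mean reward, a mean transition function, and a posterior:
$$R(b,s,a)=\sum_\theta b(\theta)R(\theta,s,a),\qquad P(s'\mid b,s,a)=\sum_\theta b(\theta)T(\theta,s,a,s'),$$
$$b_{s'}(\theta)=\frac{b(\theta)\,T(\theta,s,a,s')}{P(s'\mid b,s,a)}.$$
When $b,s,a$ are clear, $\mathrm E_{s'}$ denotes expectation over $s'\sim P(\cdot\mid b,s,a)$.

A policy $\pi$ chooses actions from the history of states and actions. Let $V^\pi(\theta,s)\in[0,H]$ be its expected discounted return from $s$ in the MDP $\theta$. Its Bayesian value and the optimal Bayesian value are
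$$V^\pi(b,s)=\sum_\theta b(\theta)V^\pi(\theta,s),\qquad V^*(b,s)=\sup_\pi V^\pi(b,s).$$
Suppose that $\pi$ begins with action $a$ and continues as $\pi_{s'}$ after reaching $s'$. Conditioning on $s'$ gives
$$V^\pi(b,s)=R(b,s,a)+\gamma\,\mathrm E_{s'}V^{\pi_{s'}}(b_{s'},s'). \tag{1}$$
Optimizing over $a$ and the continuations gives
$$V^*(b,s)=\max_a\big\{R(b,s,a)+\gamma\,\mathrm E_{s'}V^*(b_{s'},s')\big\}. \tag{2}$$

### B. Algorithm

**Definition 1.** The reward bonus with weight $\beta$, and its capped version, are
$$RB(b,s,a)=\beta\,\mathrm E_{s'}\|b_{s'}-b\|_1,\qquad B(b,s,a)=\min\{RB(b,s,a),\,H\}.$$

The cap is the one that Chen et al. impose in the proof of their Theorem 2. It has no effect when $\beta=H/2$.

The planner solves the internal reward MDP, in which the belief is held fixed:
$$\tilde V^*(b,s)=\max_a\big\{R(b,s,a)+B(b,s,a)+\gamma\,\mathrm E_{s'}\tilde V^*(b,s')\big\}. \tag{3}$$
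Its rewards lie in $[0,1+H]$, so $0\le\tilde V^*\le H(1+H)\le 2H^2$.

At time $t$, the algorithm holds a belief $b_t$ and is in state $s_t$. It takes an action $a_t$ attaining the maximum in (3), with ties broken by a fixed rule, and observes $s_{t+1}$. It then updates the belief as specified in Definition 2 below.

## IV. Analysis

We state the theorem and derive it from three lemmas. Each lemma takes a few lines and is proved in the appendix.

### A. Sample Complexity

**Definition 2** (after [1, Definition 2])**.** Given $\kappa>0$, a *sample complexity function* assigns to each pair $(s,a)$ a positive integer $\zeta(s,a)$ such that $RB(b_t,s,a)<\kappa$ whenever $(s,a)$ has been tried at least $\zeta(s,a)$ times before time $t$. The pair is then called *known*. The algorithm keeps $b_{t+1}=b_t$ when $(s_t,a_t)$ is known, and applies Bayes' rule otherwise.

Unknown pairs are therefore tried at most
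$$N=\sum_{s,a}\zeta(s,a)$$
times in total. Chen et al. write "more than" where we write "at least". This shift by one changes $N$ by a factor of at most two.

Let $\mathcal A_t$ be the policy obtained by continuing the algorithm from its belief and visit counts at time $t$. Probabilities refer to the process in which, given the past,
$$s_{t+1}\sim P(\cdot\mid b_t,s_t,a_t). \tag{4}$$
This law is implicit in [1], where the same escape probability is used both to compare values under $b_t$ and to count escapes along the run. Section V shows that the theorem can fail if the cap is dropped or if the run is instead generated by a fixed $\theta\sim b_0$.

**Theorem 1.** *Let $\epsilon>0$, $0<\delta<1$, and $\beta\ge\frac1{2(1-\gamma)}$. Let $\zeta$ be a sample complexity function for $\kappa=\epsilon(1-\gamma)$. With probability at least $1-\delta$, the inequality*
$$V^{\mathcal A_t}(b_t,s_t)\ge V^*(b_t,s_t)-4\epsilon$$
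*fails at no more than*
$$m=\frac{3}{\epsilon(1-\gamma)^3}\Big(\sum_{s,a}\zeta(s,a)+\ln\frac2\delta\Big)$$
*time steps.*

Theorem 2 of [1] takes $\beta$ of order $|S|^2|A|/(1-\gamma)^2$, assumes that every bonus decreases with time, and gives the bound
$$O\left(\frac{\sum_{s,a}\zeta(s,a)}{\epsilon(1-\gamma)^3}\,\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right).$$
Theorem 1 allows that weight and implies that bound, with the usual convention $\delta\le1/2$. Indeed, $N+\ln(2/\delta)=O(N\ln(1/\delta))$. The last logarithm exceeds $1$ unless $4\epsilon\ge H$, in which case no step can fail.

### B. Proof of Theorem 1

Assume $\beta\ge H/2$ throughout. The first lemma says that replacing the posterior by the current belief costs at most the bonus.

**Lemma 1 (One Update).** *Fix $b,s,a$. For any policies $\pi_{s'}$,*
$$\mathrm E_{s'}\big|V^{\pi_{s'}}(b_{s'},s')-V^{\pi_{s'}}(b,s')\big|\le B(b,s,a).$$
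*The same bound holds with $V^*$ in place of $V^{\pi_{s'}}$.*

Equation (3) makes exactly this replacement in (2) and adds the bonus, so the planner never underestimates.

**Lemma 2 (Optimism).** *For all $b$ and $s$, $V^*(b,s)\le\tilde V^*(b,s)$.*

The last lemma says that a bounded process can drift upward only so often if its setbacks have a bounded total. Write $\mathrm E_t$ for expectation given the history up to time $t$.

**Lemma 3 (Drift).** *Let $X_t\in[0,1]$ and $I_t\in\{0,1\}$ be determined by time $t$. Let $w_t\in[0,1]$ be determined by time $t+1$, with $\sum_t w_t\le N$ almost surely. Suppose that, for some $c>0$ and all $t$,*
$$\mathrm E_t[X_{t+1}+w_t]\ge X_t+cI_t. \tag{5}$$
*Then $\sum_t I_t\le\frac3c\big(N+\ln\frac2\delta\big)$ with probability at least $1-\delta$.*

*Proof of Theorem 1.* Consider the planner's overestimate of its own performance,
$$\Delta_t=\tilde V^*(b_t,s_t)-V^{\mathcal A_t}(b_t,s_t)\le2H^2.$$
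Let $I_t$ indicate the event $\Delta_t>4\epsilon$. By Lemma 2, $I_t=1$ at every failing step, so it suffices to bound $\sum_tI_t$.

Suppose that $(s_t,a_t)$ is known. Write $R_t=R(b_t,s_t,a_t)$ and $B_t=B(b_t,s_t,a_t)<\epsilon(1-\gamma)$. The policy $\mathcal A_t$ begins with $a_t$ and continues as $\mathcal A_{t+1}$. Since $b_{t+1}=b_t$,
$$
\begin{aligned}
\tilde V^*(b_t,s_t)&=R_t+B_t+\gamma\,\mathrm E_t\tilde V^*(b_{t+1},s_{t+1}) &&\text{by (3)},\\
V^{\mathcal A_t}(b_t,s_t)&\ge R_t-B_t+\gamma\,\mathrm E_tV^{\mathcal A_{t+1}}(b_{t+1},s_{t+1}) &&\text{by (1) and Lemma 1}.
\end{aligned}
$$
Subtracting gives $\Delta_t\le2\epsilon(1-\gamma)+\gamma\,\mathrm E_t\Delta_{t+1}$, that is,
$$\Delta_t-2\epsilon\le\gamma\,\mathrm E_t[\Delta_{t+1}-2\epsilon]. \tag{6}$$

Now set
$$X_t=\frac{\max\{\Delta_t-2\epsilon,\,0\}}{2H^2}\in[0,1],\qquad w_t=\mathbf 1\{(s_t,a_t)\text{ is unknown}\},\qquad c=\frac{\epsilon}{H^3}.$$
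Then $\sum_tw_t\le N$, and (5) holds at every step:

- At a known pair, (6) gives $X_t\le\gamma\,\mathrm E_tX_{t+1}$. Hence $\mathrm E_tX_{t+1}\ge X_t+(1-\gamma)X_t\ge X_t+cI_t$, because $I_t=1$ implies $X_t>\epsilon/H^2$.
- At an unknown pair, the left side of (5) is at least $1$. The right side is at most $1$, because $I_t=1$ implies $X_t\le1-\epsilon/H^2\le1-c$.

Lemma 3 gives $\sum_tI_t\le m$ with probability at least $1-\delta$. ∎

## V. Examples and an Extension

This section is not needed for Theorem 1. It explains why the statement uses the cap and the law (4), and then treats the algorithm that never stops updating.

Both examples use one model, with $\gamma=1/2$ and $\epsilon=1/10$. The states are $x,y,z_0,z_1$, the initial state is $x$, and the actions are *stay* and *go*.

- In $x$, *stay* pays $1/2$ and remains in $x$. The action *go* reaches $y$ with probability $p$ and otherwise remains in $x$.
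- In $y$, action $a$ leads to $z_{\sigma_a}$, where the two hidden bits $\sigma_a$ are independent and uniform.
- From $z_0$ and $z_1$, both actions lead to $x$. All other rewards are zero.

We have $V^*(b,x)=1$, while a policy that begins with *go* earns at most $1/2$. So every choice of *go* in $x$ is a failing step.

The planner chooses *go* whenever $\tilde V^*(b,x)>1$, since the internal value of *stay* is $\frac12+\frac12\tilde V^*(b,x)$. An untried action in $y$ has $RB=\beta$. Let $B_y$ be the bonus the planner assigns to it, and let $\bar p$ be the mean of $p$ under $b$. The bonuses from cycling through that action have value $v=\frac12\big(\bar p(B_y+v/4)+(1-\bar p)v\big)$. Thus
$$\tilde V^*(b,x)\ge v=\frac{4\bar pB_y}{4+3\bar p}. \tag{7}$$

**Example 1 (No cap).** Add unreachable absorbing states until $|S|=n$. Take $\beta=|S|^2|A|H^2=8n^2$, and let $p=2/\beta$ be known. All bonuses are nonincreasing, and $\zeta\equiv1$ is a sample complexity function. Without the cap, $B_y=\beta$ and (7) exceeds $1$, so the algorithm repeats *go* until it succeeds. It fails at $n^2$ or more steps with probability at least $(1-p)^{n^2}\ge3/4$. The bound of [1] for $\delta=1/2$ would be $O(n)$.

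**Example 2 (Stopped updates in a fixed MDP).** Keep the cap and fix $\beta\ge2$, so that $B_y=2$. Let $p$ equal $1$ or $\eta$ with equal prior probability, independently of the bits, where $0<\eta<1/(80\beta)$. If the belief gives mass $q$ to $p=\eta$, then
$$RB(b,x,\textit{go})=4\beta q(1-q)(1-\eta).$$
One attempt moves $q$ from $1/2$ to either $1$ or $\eta/(1+\eta)$. Again the bonuses are nonincreasing, and $\zeta\equiv1$ is a sample complexity function.

Now replace (4) by drawing $\theta\sim b_0$ once and running the algorithm in that MDP. The first action is *go*, since its bonus exceeds $1$. With probability $\eta/2$, we have $p=\eta$ and this attempt succeeds. The algorithm then returns to $x$ with $\bar p>4/5$ and one action in $y$ still untried. By (7) it chooses *go*, and it keeps doing so until it succeeds, because the belief no longer changes.

There are thus at least $\lfloor1/(2\eta)\rfloor$ failing steps with probability at least $\eta/4$. Taking $\delta=\eta/5$ and $\eta\to0$ rules out any bound logarithmic in $1/\delta$.

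If the belief is updated at every step, then $b_t$ is the exact posterior and the two laws coincide. Our argument covers this variant under the monotonicity assumption of [1], with a larger weight.

**Proposition 1 (Continued Updates).** *Let the algorithm apply Bayes' rule at known pairs as well. Suppose that $\zeta$ has the property in Definition 2 along these runs, that each $RB(b_t,s,a)$ is nonincreasing in $t$, and that $\beta\ge H^3/2$. Then the conclusion of Theorem 1 holds with $2N$ in place of $N$, for runs in an MDP drawn from $b_0$.*

The weight $|S|^2|A|H^2$ qualifies whenever $|S|^2|A|\ge H/2$. We make no claim about this variant for smaller weights.

## VI. Conclusion

The $L_1$ bonus bounds the effect of one belief update on the value of every policy. This fact gives both optimism and the recursion (6), and the sample complexity bound follows from a drift estimate. It would be interesting to know whether a weight of order $1/(1-\gamma)$ also suffices when the belief is updated at every step.

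## Technical Proofs

### A. Proof of Lemma 1

For beliefs $b$ and $b'$, the entries of $b'-b$ sum to zero. Since $V^\pi(\theta,s')\in[0,H]$, every policy $\pi$ satisfies
$$\big|V^\pi(b',s')-V^\pi(b,s')\big|=\Big|\sum_\theta\big(b'(\theta)-b(\theta)\big)\Big(V^\pi(\theta,s')-\frac H2\Big)\Big|\le\frac H2\|b'-b\|_1.$$
The bound is uniform in $\pi$, so it also holds for the supremum $V^*$. Put $b'=b_{s'}$ and average over $s'$. The result is at most $RB(b,s,a)$ because $\beta\ge H/2$, and at most $H$ because $\|b_{s'}-b\|_1\le2$. ∎

### B. Proof of Lemma 2

Fix $b$ and let $D=\max_s\big(V^*(b,s)-\tilde V^*(b,s)\big)$. By (2), Lemma 1, and (3), every $s$ satisfies
$$V^*(b,s)\le\max_a\big\{R(b,s,a)+B(b,s,a)+\gamma\,\mathrm E_{s'}V^*(b,s')\big\}\le\tilde V^*(b,s)+\gamma D.$$
Hence $D\le\gamma D$, so $D\le0$. ∎

### C. Proof of Lemma 3

Let $\Phi_t=3-X_t\in[2,3]$. Since $e^{-w}\le1-w/2$ on $[0,1]$, condition (5) gives
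$$\mathrm E_t\big[\Phi_{t+1}e^{-w_t}\big]\le\mathrm E_t[\Phi_{t+1}-w_t]\le\Phi_t-cI_t\le\Phi_t\,e^{-cI_t/3}.$$
Thus $\Phi_n\exp\big(\sum_{t<n}(cI_t/3-w_t)\big)$ is a supermartingale, and its mean is at most $3$. Using $\Phi_n\ge2$ and $\sum_tw_t\le N$, and letting $n\to\infty$ by monotone convergence, we obtain
$$\mathrm E\exp\Big(\frac c3\sum_tI_t\Big)\le2e^N.$$
Markov's inequality gives the claim. ∎

### D. Proof of Proposition 1

Define
$$g_t=\max_{s,a}\big(B(b_t,s,a)-B(b_{t+1},s,a)\big),\qquad D_t=\max_s\big(\tilde V^*(b_t,s)-\tilde V^*(b_{t+1},s)\big).$$
Each capped bonus is nonincreasing and lies in $[0,H]$. So $0\le g_t\le H$ and $\sum_tg_t\le|S||A|H\le NH$.

For each $(s,a)$, the function
$$\theta\mapsto R(\theta,s,a)+\gamma\sum_{s'}T(\theta,s,a,s')\,\tilde V^*(b_t,s')$$
takes values between $0$ and $1+\gamma H(1+H)=H^2$. As in Lemma 1, its means under $b_t$ and $b_{t+1}$ differ by at most $\frac{H^2}2\|b_{t+1}-b_t\|_1$. Comparing (3) at the two beliefs gives
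$$D_t\le g_t+\frac{H^2}2\|b_{t+1}-b_t\|_1+\gamma D_t,$$
and therefore $D_t\le Hg_t+\beta\|b_{t+1}-b_t\|_1$.

At a known pair, this yields $\mathrm E_tD_t\le H\,\mathrm E_tg_t+\kappa$. Subtracting (1) from (3), with $b_{t+1}$ now the posterior, we get
$$\Delta_t\le B_t+\gamma\,\mathrm E_t[\Delta_{t+1}+D_t]\le2\kappa+\gamma\,\mathrm E_t[\Delta_{t+1}+Hg_t].$$

Keep $X_t$, $I_t$, and $c$ from the proof of Theorem 1. Let $w_t=g_t/(2H)$ at known pairs and $w_t=1$ at unknown pairs. At known pairs, $X_t\le\gamma\,\mathrm E_t[X_{t+1}+w_t]$, so (5) follows by the same two cases as before. Since $\sum_tw_t\le N+N/2\le2N$, Lemmas 2 and 3 complete the proof. ∎
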